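# REPEATED NEAREST NEIGHBOR MEDIANS: THE EXACT RATE OF THE RECURSIVE MEDIAN SIEVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the median regression model $Y_i=g(i/n)+e_i$, let $g$ be Lipschitz, and let the iid errors have a density that is bounded above and away from zero near their median 0. The recursive median sieve resmooths the data in place by medians of $3,5,\dots,2k-1$ nearest neighbors. We show that, on an interior interval, it reduces noise at the rate $k^{-\theta}$ instead of $k^{-1/2}$, where $\theta\approx0.399$ is the root of an explicit equation. For every continuously differentiable $g$ that is not constant on that interval, the smallest uniform error over all $k$ is almost surely of exact order $\{(\log n)^{\log_23}/n\}^{\theta/(1+\theta)}$. With undersmoothing and an error density continuous at 0, the estimator has a universal non-normal limit law. By contrast, repeating a median of one fixed width preserves the cube-root rate.

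*Mathematics Subject Classification*: Primary 62G08; Secondary 62G20, 60K35.

*Key words and phrases*: Nonparametric regression, repeated running median, median sieve, coarsening, rate of convergence.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad x_i=i/n,\quad 1\le i\le n,\tag{1}$$

where $g$ is unknown and the errors are independent and identically distributed (iid) with median 0. No moments are assumed. Yang (1998) estimated $g(x)$ by the median of the $h$ observations nearest to $x$. For Lipschitz $g$ and $h$ of order $n^{2/3}$, that estimator attains the uniform rate $n^{-1/3}$ up to a logarithmic factor.

Running medians are often applied more than once. Tukey (1977) proposed repeating them until nothing changes, and the limit is called a *root* (Gallagher and Wise, 1981). A root is reached in a single pass if each median overwrites its observation before the window moves on (Nodes and Gallagher, 1982). Doing this with windows of $3,5,7,\dots$ points in turn gives the *recursive median sieve* of signal processing (Bangham, 1993; Bangham, Ling and Young, 1996; Alliney, 1996). It removes the local extremes of the data in order of their width.

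Less is known about the accuracy of such smoothers. Mallows (1980) developed a theory for smoothers of fixed span. Arias-Castro and Donoho (2009) showed that a narrow median followed by a wide one improves on a single median when $g$ has jumps. We know of no rate of convergence for the sieve, in which the number of scales tends to infinity.

The purpose of this paper is to find that rate. For Lipschitz $g$ and an error density that is bounded above and below near 0, the best interior rate is $n^{-\theta/(1+\theta)}\approx n^{-0.285}$, up to a logarithmic factor that we also determine. The sieve is therefore slower than a single median by a power of $n$.

The exponent $\theta$ has appeared in physics. At each level, the sieve acts as a coarsening process in which the shortest intervals disappear first. Bray and Derrida (1995) linearized the continuum version of this process about its self-similar state. They found that an infinitesimal excess of one phase grows with exponent $0.3993835\ldots$, and our equation for $\theta$ comes from the same linearization. The process with two balanced phases is explicitly solvable and has been treated rigorously (Carr and Pego, 1992; Gallay and Mielke, 2003). We use a discrete form of that solution in Lemma 3.3.

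Estimation, however, requires the nonlinear process with unbalanced phases. For general initial laws it is difficult even to decide which phase wins (Balister, Bollobás, Lee and Narayanan, 2019). Our main new tool is Lemma 3.2: for iid input, three renewal sequences remain monotone at every stage and for every imbalance. This allows us to follow the process from a small imbalance to the extinction of the minority phase.

Section 2 states the results, and Section 3 contains the proofs.

## 2. Assumptions and Main Results

Extend the data by $Y_i=Y_1$ for $i<1$ and $Y_i=Y_n$ for $i>n$. The recursive median $R_j$ is defined by $(R_jY)_i=Y_1$ for $i<1$ and then, from left to right, by

$$(R_jY)_i=\text{median of }(R_jY)_{i-j},\dots,(R_jY)_{i-1},Y_i,\dots,Y_{i+j}.\tag{2}$$

Put $S_k=R_{k-1}\cdots R_2R_1$, with $S_1$ the identity. The *sieve estimator* is

$$\hat g_{n,k}(x)=(S_kY)_{\lceil nx\rceil}.$$

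Its widest window contains $2k-1$ neighbors. Since the end values are never changed, we measure errors on $\mathcal I=[\tau,1-\tau]$ for a fixed $0<\tau<1/2$.

**Assumption 1.** The errors are iid with distribution function $F$, and $F(0)=1/2$. On some interval $[-\delta,\delta]$, $F$ has a density $f$ with $0<c_1\le f\le c_2$.

**Assumption 2.** For some $L>0$, $|g(x)-g(y)|\le L|x-y|$ on $[0,1]$.

**Assumption 3.** For some $c_3>0$, $|g(x)-g(y)|\ge c_3|x-y|$ on a nondegenerate subinterval of $\mathcal I$.

Assumption 3 is used only in Theorem 2.2(ii). It holds for every continuously differentiable $g$ that is not constant on $\mathcal I$.

Two exponents occur. The first is $\kappa=\log2/\log3$. For the second, let

$$E_1(s)=\int_1^\infty e^{-sy}\frac{dy}{y},\qquad \psi(s)=\sinh E_1(s)-e^{-s}\cosh E_1(s),$$

and let $\theta$ be the positive root of

$$\int_0^\infty s^{\theta-1}\psi(s)\,ds=0.\tag{3}$$

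Lemma 3.4 shows that the root is unique and that $0.39<\theta<0.42$. Numerically, $\theta\approx0.399$.

Medians commute with thresholding, so the sieve is determined by its action on sequences of signs. For such a sequence $\omega$, (2) reduces to the following rule, which is checked in Section 3:

$$(R_j\omega)_i\text{ is the sign of the last constant block }\omega_l,\dots,\omega_{l+j}\text{ with }l\le i.\tag{4}$$

The rule also defines $S_k\omega$ for a two-sided iid sequence of signs $\pm1$ with mean $\mu\in[0,1)$. Write

$$m_k=E(S_k\omega)_0,\qquad \pi_k=P\{(S_k\omega)_0=-1\}=(1-m_k)/2.$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

**Theorem 2.1.** *The following hold for all $k\ge1$ and $0\le\mu<1$, with absolute constants.*

(i) $m_k\asymp\min(1,\mu k^\theta)$.

(ii) $\pi_k\le C\exp\{-c(\mu k^\theta)^{\kappa/\theta}\}$. *If $\mu\le1/2$, then also* $\pi_k\ge c\exp\{-C(\mu k^\theta)^{\kappa/\theta}\}$.

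(iii) *There is a symmetric random variable $Z$ with a continuous distribution such that $m_k\to P\{|Z|\le y\}$ whenever $k\to\infty$ and $\mu k^\theta\to y\in[0,\infty)$. For $y\ge0$,*

$$c\exp(-Cy^{\kappa/\theta})\le P\{Z>y\}\le C\exp(-cy^{\kappa/\theta}).$$

Let $r_n=\{(\log n)^{1/\kappa}/n\}^{\theta/(1+\theta)}$.

**Theorem 2.2.** (i) *Under Assumptions 1 and 2, if $k\asymp nr_n$, then*

$$\sup_{x\in\mathcal I}|\hat g_{n,k}(x)-g(x)|=O(r_n)\quad a.s.$$

(ii) *Under Assumptions 1, 2 and 3,*

$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{k\ge1}\ \sup_{x\in\mathcal I}|\hat g_{n,k}(x)-g(x)|>0\quad a.s.$$

**Theorem 2.3.** *Under Assumption 1, for large $n$ and uniformly in $1\le k\le n$,*

$$\sup_g\,\sup_{x\in\mathcal I}E\min\{1,(\hat g_{n,k}(x)-g(x))^2\}\asymp k^{-2\theta}+(k/n)^2,$$

*where $g$ ranges over the functions satisfying Assumption 2 with a given $L$. The minimum over $k$ is of order $n^{-2\theta/(1+\theta)}$.*

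**Theorem 2.4.** *Let Assumptions 1 and 2 hold, with $f$ continuous at 0. If $k\to\infty$ and $k^{1+\theta}/n\to0$, then for each $x\in\mathcal I$,*

$$2f(0)\,k^\theta\,(\hat g_{n,k}(x)-g(x))\to Z\quad\text{in distribution.}$$

The last result is elementary and is included for comparison. Let $M$ be the ordinary running median of $2k-1$ points, and put $\tilde g^{(r)}_{n,k}(x)=(M^rY)_{\lceil nx\rceil}$.

**Theorem 2.5.** *Under Assumptions 1 and 2, for $k\le\tau n/3$,*

$$\sup_{x\in\mathcal I}E\min\Big\{1,\sup_{r\ge1}(\tilde g^{(r)}_{n,k}(x)-g(x))^2\Big\}\le C\{k^{-1}+(k/n)^2\}.$$

*If $k\asymp n^{2/3}(\log n)^{1/3}$, then $\sup_{r\ge1}\sup_{x\in\mathcal I}|\tilde g^{(r)}_{n,k}(x)-g(x)|=O((\log n/n)^{1/3})$ a.s.*

**Remark 1.** The sieve and Tukey's repeated median both produce roots of $M$, but only the latter has the cube-root rate. Theorem 2.2(ii) covers every data-driven choice of $k$, including cross-validation. Since $\kappa/\theta<2$, the limit $Z$ is not normal.

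**Remark 2.** The squared loss is truncated because the errors need not have moments. The proofs use the left-to-right updating in (2). They do not cover cascades of growing windows with simultaneous updating.

## 3. Proofs

Every sign sequence below has arbitrarily long constant blocks arbitrarily far to the left. A *run* is a maximal constant block, and a *wall* is the boundary between two runs.

To check (4), assume that it holds before site $i$, and let the current output run have sign $v$ and start at $l$. If $l\le i-j$, the median in (2) is $v$ unless $\omega_i=\dots=\omega_{i+j}=-v$. If $l>i-j$, the outputs at $l,\dots,i-1$ and the inputs at $i,\dots,l+j$ supply $j+1$ entries equal to $v$. Both cases agree with (4).

By (4), $R_j$ preserves the pointwise order, commutes with change of sign, and leaves constant blocks longer than $j$ unchanged. If all runs have length at least $j$, it gives each run of length exactly $j$ the new sign of its left neighbor. Hence all runs of $S_k\omega$ have length at least $k$, and the sieve never creates a wall. Call a site *$k$-stable* if it has the same sign in $S_1\omega,\dots,S_k\omega$. The two sites adjacent to a wall of $S_k\omega$ are $k$-stable.

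**Lemma 3.1.** (a) *Let $i<i'$ be $k$-stable. Let a bar denote restriction to $[i,i']$, followed by constant extension on both sides. Then $S_j\bar\omega=\overline{S_j\omega}$ for $j\le k$.*

(b) *Let $I$ be a finite positive run of $S_k\omega$, and let $\omega'\ge\omega$ on $I$. Then $S_k\omega'$ is positive on $I$, and $S_j\omega'$ is positive at $\min I$ for all $j\le k$. The same holds with signs reversed.*

*Proof.* For (a), use induction on $j$. In both sequences the runs through $i$ and $i'$ keep their signs. The runs between them coincide, so they are updated identically from left to right. For (b), apply (a) to the two sites just outside $I$, and note that $\omega'\ge\bar\omega$ everywhere. ■

Until the end of the proof of Theorem 2.1, $\omega$ is iid with $P\{\omega_0=1\}=p=(1+\mu)/2$ and $q=1-p$. The stationary sequence $S_k\omega$ has the following renewal property. Given that a run of a specified sign starts at 0, the lengths of this run and the later runs are independent of each other and of the sequence to the left of 0. Their generating functions are $A_k(z)$ for positive runs and $B_k(z)$ for negative runs.

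This is clear for $k=1$, with $A_1=qz/(1-pz)$ and $B_1=pz/(1-qz)$. For the induction step, write $A[x]$ for the coefficient of $z^x$ in $A$. We omit the index $k$ when possible, and a prime denotes the index $k+1$. Put

$$w=z^k,\quad a=A[k],\quad b=B[k],\quad \eta=b-a,\quad \lambda=\frac{1-b}{1-a}.$$

Call a run long if its length exceeds $k$. A wall survives $R_k$ exactly when the run to its right is long and the last long run to its left has the opposite sign. A new positive run thus consists of a long positive run and a geometric number of pairs, each made of a negative run of length $k$ and an arbitrary positive run. It ends when a long negative run is met. This proves the renewal property at stage $k+1$, with

$$A'=\lambda\frac{A-aw}{1-bwA},\qquad B'=\lambda^{-1}\frac{B-bw}{1-awB}.\tag{5}$$

Let $\rho=\rho_k$ be the probability that a positive run starts at 0. Then $1/\rho$ is the sum of the two mean run lengths, so $2k\rho\le1$. Define

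$$U=\frac A{1-AB},\qquad V=\frac B{1-AB},\qquad W=\frac{AB}{1-AB},$$

$$G=1+2W,\quad \Delta=V-U,\quad N=U+V-2W,\quad Q=G+U+V.$$

Direct calculation gives

$$1-N=\frac{(1-A)(1-B)}{1-AB},\qquad Q(1-N)=1-\Delta^2,\tag{6}$$

$$U+V-wG=N-w+2(1-w)W=\tfrac12\{(1-w)Q-(1+w)(1-\Delta^2)/Q\}.\tag{7}$$

By (5),

$$1-A'B'=\frac{(1-AB)(1-abw^2)}{(1-bwA)(1-awB)}.$$

Therefore $\rho'=\rho(1-a)(1-b)/(1-ab)$, and

$$\begin{gathered}H:=1+W+W'=\frac{G-w(aV+bU)}{1-abw^2},\\ U'/\lambda=U-awH,\qquad \lambda V'=V-bwH,\qquad W'=W-w(aV+bU'/\lambda).\end{gathered}\tag{8}$$

Since $1-\lambda=\eta/(1-a)$ and $1/\lambda-1=\eta/(1-b)$, it follows that

$$\Delta'=\Delta+\eta\Psi,\qquad \Psi:=\frac{U'}{1-b}+\frac{V'}{1-a}-wH.\tag{9}$$

Substitution of (8) gives

$$(1-a)(1-b)\Psi=U+V-wG+\frac{1-w^2}{1-abw^2}(abwG-aV-bU).\tag{10}$$

**Lemma 3.2.** *For all $k$ and $\mu$, the sequences $U[x]$ and $V[x]$ are nonincreasing on $x\ge k$, the sequence $W[x]$ is nondecreasing, and all three tend to $\rho$. Moreover, $\Psi[k]=-1$, $\Psi[x]\ge0$ for $x>k$, and $0\le\Delta_k[x]\le\eta_x$ for $x\ge k$.*

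*Proof.* For $k=1$ we have $U[1]=q$, $V[1]=p$ and $W[1]=0$, and all later coefficients equal $pq$. Assume the monotonicity at stage $k$. We prove $W'[x]\le W'[x+1]$ by induction on $x$.

For $x\le2k$, $W'[x]=0$. For $x>2k$, the inequality at $x-2k$ and the formula for $U'$ in (8) give $U'[x-k]\ge U'[x-k+1]$. The formula for $W'$ then gives the inequality at $x$. Now (8) shows that $U'$ and $V'$ are nonincreasing on $x>k$. The limits follow from Abel's theorem, since $(1-z)/(1-AB)\to\rho$ as $z\uparrow1$.

By (9), $\Psi[k]=-1$, and $\Psi[x]$ is nonincreasing on $x>k$. Its limit is $\rho'/(1-b)+\rho'/(1-a)-\rho-\rho'=0$, so it is nonnegative there. Finally, $\Delta_1=\mu z$ and $\eta_k=\Delta_k[k]$. By (9) and induction, $\Delta_k[x]$ is nonnegative and nondecreasing in $k\le x$. ■

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a series. This norm is submultiplicative. By Lemma 3.2, the series $U-W$, $V-W$ and $\Delta$ have nonnegative coefficients. Letting $z\uparrow1$ in their definitions and in (6), we get

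$$\|U-W\|=\pi,\quad\|N\|=1,\quad\|\Delta\|=m,\quad\sum_xx\Delta[x]\le\sum_xxN[x]=\frac{\pi(1-\pi)}\rho\le\frac1{4\rho}.\tag{11}$$

In particular, $a+b=N[k]\le1$ and $0\le\eta\le m$. Letting $z\uparrow1$ in (9) and (10) gives

$$m\le m'=m+\frac{2k\rho\eta}{1-ab}\le3m.\tag{12}$$

Also, $W$ is the renewal sequence of $AB$. Wald's identity gives $1+\sum_{y\le x}W[y]\ge\rho x$, so

$$\sum_{x\ge1}(\rho-W[x])\le1.\tag{13}$$

**Lemma 3.3.** *There is $m^*>0$ such that, whenever $m_k\le m^*$,*

$$k\rho_k\ge c,\qquad\sum_{j<k}\eta_j\le Cm_k,\qquad\sum_xx\Delta_k[x]\le Ckm_k,\tag{14}$$

$$\Big\|\log Q_k-\sum_{x\ge k}z^x/x\Big\|\le C(k^{-1}+m_k),\tag{15}$$

$$|\Psi_k(e^{-s/k})-\psi(s)|\le C(k^{-1}+m_k)e^{-s}\qquad(s>0).\tag{16}$$

*Proof.* Put $\alpha=(a+b)/2\le1/2$. The series $\log Q_k$ starts with the term $2\alpha_kz^k$. By (8), $Q'$ is a linear combination of $U,V,G$. Its three multipliers are series in $w$ that are Lipschitz in norm as functions of $(a,b)\in[0,3/4]^2$. When $a=b=\alpha$, each of them equals $(1-\alpha w)/(1+\alpha w)$. We also have $Q_1=(1-\mu^2z^2)/(1-z)$.

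First let $\mu=0$, and mark this case by a superscript 0. Then $a=b$ at every stage, so

$$\log Q_k^0=\sum_{x\ge1}\frac{z^x}x-\sum_{j<k}\ \sum_{i\text{ odd}}\frac{2(\alpha_j^0)^i}i z^{ij}.$$

The terms of degree less than $k$ cancel, and the term of degree $k$ shows that $\alpha^0_k\le1/(2k)$. The remaining terms of the double sum have $i\ge3$ and $1/i\le j/k$. Hence

$$\Big\|\log Q^0_k-\sum_{x\ge k}z^x/x\Big\|\le\frac1k\sum_{j\ge1}\sum_{i\ge3}(2j)^{1-i}\le\frac Ck.$$

For general $\mu$, let $D_k=\|\log Q_k-\log Q_k^0\|$. Comparing the sum over $x\ge k$ with an integral gives

$$|\log Q_k(e^{-s/k})-E_1(s)|\le C(k^{-1}+D_k)e^{-s}.\tag{17}$$

As $s\downarrow0$, $(1-z)Q\to4\rho$ and $E_1(s)=-\log s+O(1)$. Thus $k\rho_k\ge c$ whenever $D_k\le1$.

Suppose now that $m_k$ is small, so that $a,b\le3/4$. By (6) and (11), $\|1/Q\|\le2/(1-m^2)\le C$. Each of $U,V,G$ is a fixed linear combination of $Q$, $1-N$ and $\Delta$. Hence $U/Q$, $V/Q$ and $G/Q$ have bounded norms, and

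$$Q'=\frac{1-\alpha w}{1+\alpha w}\,Q\,(1+\mathcal R),\qquad\|\mathcal R\|\le C\eta.$$

Take logarithms and subtract the same identity for $\mu=0$. The term $-2(\alpha-\alpha^0)w$ cancels the leading term of $\log Q-\log Q^0$, which lowers the norm by $2|\alpha-\alpha^0|$. The higher odd powers of $w$ add at most $2|\alpha-\alpha^0|(4^{-1}+4^{-2}+\cdots)$. Therefore

$$D_{k+1}\le D_k+C\eta_k,\qquad D_1\le C\mu.$$

If $D_j\le1$ for all $j<k$, then (12) gives $\sum_{j<k}\eta_j\le Cm_k$, and so $D_k\le Cm_k$. For small $m^*$ this closes an induction. It proves (15), the first two parts of (14), and the bound $a+b\le C(k^{-1}+m_k)$.

For the remaining claims, use the submultiplicative norm $\|T\|_*=\sum_x(1+x/k)|T[x]|$. By (11), the series $N$, $U-W$ and $V-W$ are bounded in this norm. By Lemma 3.2 and (13), $\|(1-z)W\|_*\le2/k$, so $\|(1-w)W\|_*\le4$. Now (7) and (10) give

$$\|\Psi\|_*\le C,\qquad\|\Psi-(U+V-wG)\|_*\le C(a+b).$$

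The first bound and (9) prove the last part of (14). The series in the second bound has no terms of degree less than $k$, so its value at $z=e^{-s/k}$ is $O((a+b)e^{-s})$. To obtain (16), insert (17) and $\Delta(e^{-s/k})\le me^{-s}$ in the last expression of (7), and note that $(1-e^{-s})e^{E_1(s)}$ is bounded. ■

**Lemma 3.4.** *The function $\psi(s)+e^{-s}$ is the Laplace transform of a finite positive measure $\nu$ on $[1,\infty)$. Equation (3) is equivalent to $\int y^{-\theta}\nu(dy)=1$. It has exactly one positive root, and $0.39<\theta<0.42$.*

*Proof.* Take $\mu=0$. By Lemma 3.2, $\Psi_k(e^{-s/k})+e^{-s}$ is the transform of a positive measure on $[1,\infty)$. By (16) and the continuity theorem, so is $\psi(s)+e^{-s}$. The equivalence follows from

$$y^{-\theta}=\Gamma(\theta)^{-1}\int_0^\infty s^{\theta-1}e^{-sy}\,ds.\tag{18}$$

Expand the hyperbolic functions in $\psi+e^{-s}-E_1$. Each term is a product of at least three transforms of measures on $[1,\infty)$. Hence $\nu(dy)=dy/y$ on $[1,3)$.

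Next, $\psi$ is the derivative of $s\sinh E_1(s)$, and $E_1(s)=-\gamma-\log s+s-s^2/4+\cdots$, where $\gamma$ is Euler's constant. So $\nu$ has mass $1+e^{-\gamma}/2$ and first moment $1+e^\gamma-e^{-\gamma}/4$. Its part on $[3,\infty)$ therefore has mass $0.1821\ldots$ and mean $3.518\ldots$.

The integral $\int y^{-t}\nu(dy)$ is continuous and strictly decreasing in $t$. At $t=0.42$, the bound $y\ge3$ on the second part shows that it is at most $0.8801+0.1149<1$. At $t=0.39$, Jensen's inequality on the second part shows that it is at least $0.8935+0.1114>1$. ■

**Proof of Theorem 2.1(i).** Let $\mu>0$, and put $J_k=\sum_xx^{-\theta}\Delta_k[x]$. We show that $J_k$ is nearly conserved while $m_k\le m^*$. In that range, (14) and Jensen's inequality give $J_k\asymp k^{-\theta}m_k$. By (9), (18), (16) and (3),

$$|J_{k+1}-J_k|=\frac{\eta_kk^{-\theta}}{\Gamma(\theta)}\Big|\int_0^\infty s^{\theta-1}\Psi_k(e^{-s/k})\,ds\Big|\le C\eta_kk^{-\theta}(k^{-1}+m_k).$$

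Summing and using (14), we get $|J_l-J_k|\le C(k^{-1}+m_l)J_l$ for $k\le l\le2k$ with $m_l\le m^*$. Choose $k_0$ large and decrease $m^*$ so that, for such $k,l$ with $k\ge k_0$,

$$|\log(J_l/J_k)|\le C(k^{-1}+m_l),\tag{19}$$

and the right side is at most $(\theta/2)\log2$.

Iteration gives $m_k\le C(k/l)^{\theta/2}m_l$ for all $k_0\le k\le l$ with $m_l\le m^*$. The errors in (19) over successive doublings are thus dominated by geometric series. So (19) holds, with a larger $C$, without the restriction $l\le2k$.

By (12), $m_k\asymp\mu$ for $k\le k_0$. It follows that $m_k\asymp\mu k^\theta$ whenever $m_k\le m^*$. If $m_k>m^*$, let $l$ be the first index with $m_l>m^*$. Either $l=1$ and $\mu>m^*$, or $m^*<3m_{l-1}\le C\mu k^\theta$. In both cases $m_k\asymp1\asymp\min(1,\mu k^\theta)$. ■

**Proof of Theorem 2.1(ii).** We may assume $\mu>0$. Put $\xi=\mu^{-1/\theta}$.

*Lower bound.* Let $v_k$ be the probability that $S_k\omega$ is negative on $[0,k]$. We use the inequality of Harris (1960): two increasing events, or two decreasing events, of an independent sequence are positively correlated. A run of $S_k\omega$ cannot fit strictly between 0 and $k$, so $v_k\ge\pi_k^2$.

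If $S_k\omega$ is negative on $[0,k]$ and on $[2k+1,3k+1]$, then $R_k$ fills the gap. The resulting block is still negative at stage $3k+1$. Thus $v_{3k+1}\ge v_k^2$.

For $\mu\le1/2$, part (i) gives an integer $l\asymp\xi$ with $\pi_l\ge1/4$. Since $\pi_k$ is nonincreasing, $\pi_k\ge16^{-2^j}$ whenever $3^jl\ge k$. The least such $j\ge0$ has $2^j\le1+2(k/l)^\kappa$, which proves the lower bound.

*Lengths of negative runs.* Let $t_x$ be the probability that a variable with generating function $AB$ exceeds $x$. The identity $(1+W)(1-AB)=1$ and Lemma 3.2 give

$$t_{x-1}-t_x=\sum_{y=1}^x(W[y]-W[y-1])\,t_{x-y}\ge W[x]\,t_{x-1}.$$

By (13), $t_x\le e^{1-\rho x}$. When $\mu=0$ we have $\rho\asymp1/k$, and hence

$$P\{S_k\omega\text{ is negative on }[0,x]\}=\rho\sum_y(y-x)_+B[y]\le Ce^{-cx/k}.\tag{20}$$

The event is decreasing, so (20) holds for every $\mu\ge0$. It implies $\sum_ye^{cy/k}B[y]\le C/(k\rho)$, with a smaller $c$. Put $\phi(y)=(y/k)\exp\{(y/k)^\kappa\}$. Since $\phi(y)^4\le Ce^{cy/k}$, Jensen's inequality yields

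$$X:=\sum_y\phi(y)B_k[y]\le C(k\rho_k)^{-1/4},\qquad\pi_k\le k\rho_kX\le C(k\rho_k)^{3/4}.\tag{21}$$

Fix an absolute $\varepsilon>0$ such that $k\rho_k<\varepsilon$ implies $24\pi_kX\le1$.

*Walls become rare by stage $C\xi$.* Let $K=\lceil1/(\varepsilon m^*)\rceil$. Suppose that $m_l>m^*$ and that $j\rho_j\ge\varepsilon$ for $l\le j<Kl$. By Lemma 3.2 and (11),

$$\sum_{l\le j<Kl}\eta_j\ge\sum_{l\le j<Kl}\Delta_l[j]\ge m_l-\frac1{4\varepsilon K}\ge\frac{m^*}2.$$

Then (12) gives $m_{Kl}\ge m_l+1/K$. This cannot happen $K$ times in succession. By the proof of (i), $m_l>m^*$ for some $l\le C\xi$. Hence there is $k\le C\xi$ with $k\rho_k<\varepsilon$. Fix this $k$.

*Decay after stage $k$.* For $j\ge k$, put $\Pi_j=\lambda_k\cdots\lambda_{j-1}$ and $\tilde B_j=\Pi_jB_j$. By (8), $U_j[x]/\Pi_j$ is nonincreasing in $j$. So $a_j/\Pi_j\le U_k[j]$ and $\rho_j/\Pi_j\le\rho_k$. By (5), coefficientwise,

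$$\tilde B_{j+1}\le\tilde B_j+U_k[j]\,z^j\tilde B_j\tilde B_{j+1}.$$

Therefore $\beta(x)=\max_{j\ge k}\tilde B_j[x]$ satisfies

$$\beta(x)\le B_k[x]+\sum_{\substack{y+y'+j=x\\ k\le j\le\min(y,y')}}U_k[j]\,\beta(y)\beta(y').$$

Let $k\le y'\le y$. Concavity and $3^\kappa=2$ give $(y+2y')^\kappa\le y^\kappa+y'^\kappa$. By (11) and $k\rho_k\le\pi_k$,

$$\sum_{j\le y'}U_k[j]\le\pi_k+\rho_ky'\le2\pi_ky'/k.$$

Together these give $\sum_{j\le y'}U_k[j]\phi(y+y'+j)\le6\pi_k\phi(y)\phi(y')$. The partial sums $X_r=\sum_{x\le r}\phi(x)\beta(x)$ thus obey $X_r\le X+6\pi_kX_{r-1}^2$. By induction, $X_r\le2X$ for all $r$. For $l\ge k$ we conclude that

$$\pi_l=\rho_l\sum_{x\ge l}xB_l[x]\le\rho_k\sum_{x\ge l}x\beta(x)\le2k\rho_kXe^{-(l/k)^\kappa}\le Ce^{-c(l/\xi)^\kappa}.$$

For $l<k\le C\xi$ the final bound is trivial. ■

**Proof of Theorem 2.1(iii).** Let $\mu\downarrow0$, and put $k=\lceil t\xi\rceil$ and $z=e^{-s/\xi}$. We extract a limit of the recursion and then show that it is unique.

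*Compactness.* For $t\le T$, part (ii) and (21) give $k\rho_k\ge c_T$. The number $\rho_jV_j[x]$ is the probability that a negative run starts at 0 and a positive run starts at $x$. It is therefore nonincreasing in $j$. With $j=\lceil k/2\rceil$, Lemma 3.2 and (11) give

$$\rho_kb_k\le\rho_jV_j[k]\le\rho_j\{\rho_j+(k-j+1)^{-1}\}\le Ck^{-2}.$$

So all coefficients of $U_k,V_k,W_k$ are at most $C_T/k$. By (8), one step changes the values of these series by $O(1/\xi)$, locally uniformly in $(t,s)\in(0,\infty)^2$.

Along a subsequence, the three series therefore converge locally uniformly. The limits $U_t,V_t,W_t$ are Laplace transforms of functions on $[t,\infty)$ bounded by $C_T/t$. We may also assume that $\xi a_k$ and $\xi b_k$ converge locally weak-* to functions $a(t)$ and $b(t)$. Define $G,\Delta,Q,\eta$ from these limits as before, and let $w=e^{-st}$. Summing (8) and passing to the limit gives, for almost every $t$,

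$$\partial_tU=-\eta U-awG,\qquad\partial_tV=\eta V-bwG,\qquad\partial_tW=-w(aV+bU).\tag{22}$$

*Equations for small $t$.* Identify measures with their transforms, and let $\|\cdot\|$ denote total variation. Put $\Lambda_t=\log Q_t-E_1(st)$. By Lemma 3.3 and part (i), for $t$ at most a small $t_0$, both $\Lambda_t$ and $\Delta_t$ are measures on $[t,\infty)$, and

$$\|\Lambda_t\|+\|\Delta_t\|+\int_0^t\eta\le Ct^\theta.\tag{23}$$

Put $K_t=U_t+V_t-2wW_t$ and $\tilde K_t=(1+w)\Delta_t/Q_t$. Then (22) gives

$$\partial_t\Delta=\eta(K_t-w),\qquad\partial_t\Lambda=(t^{-1}-a-b)w+\eta\tilde K_t.$$

Since $w$ is the transform of the unit mass at $t$, integration yields

$$\Delta_t+\eta(x)1_{(0,t)}(x)\,dx=\int_0^t\eta(u)K_u\,du,\qquad\Lambda_t=\Big(\int_0^t\eta(u)\tilde K_u\,du\Big)\Big|_{[t,\infty)}.\tag{24}$$

The functions $e^{-E_1(s)}$ and $(1-e^{-s})e^{E_1(s)}$ are transforms of finite signed measures. Indeed, they are limits of the norm-bounded series $1/Q_k^0$ and $(1-z^k)Q_k^0$ at $z=e^{-s/k}$. By (7), it follows that $K_t$ and $\tilde K_t$ are Lipschitz in norm as functions of $(\Lambda_t,\Delta_t)$, uniformly in $t\le t_0$. At $(0,0)$, $K_t$ equals $\nu_t$, the image of $\nu$ under $y\mapsto ty$. In particular, $\|K_t-\nu_t\|\le Ct^\theta$.

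*The leading term.* For measures $\zeta$ on $(0,t_0)$, put

$$\mathcal T\zeta=\Big(\int\nu_u\,\zeta(du)\Big)\Big|_{(0,t_0)},\qquad[\zeta]=\sup_{t\le t_0}t^{-2\theta}|\zeta|(0,t).$$

In this norm $\mathcal T$ is a contraction, with constant at most $\int y^{-2\theta}\nu(dy)<1$. By (23) and (24), $[\eta-\mathcal T\eta]<\infty$. Summing a Neumann series, we can write $\eta=\zeta_0+\zeta_1$, where $[\zeta_1]<\infty$, $\mathcal T\zeta_0=\zeta_0$ and $|\zeta_0|(0,t)\le Ct^\theta$.

In logarithmic coordinates, $x^{-\theta}\zeta_0(dx)$ has uniformly bounded variation on unit intervals. It is invariant under convolution with the non-lattice probability law $y^{-\theta}\nu(dy)$. Smooth it with a compactly supported kernel, and continue it to the right by the same convolution equation. By the Choquet–Deny lemma, a bounded solution of such an equation is almost everywhere constant (Feller, 1971, Chapter XI). Hence $\zeta_0(dx)=\sigma x^{\theta-1}dx$ for some number $\sigma$. Now (24) gives

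$$J(t):=\int x^{-\theta}\Delta_t(dx)=\sigma\int y^{-\theta}\log y\ \nu(dy)+O(t^\theta).$$

On the other hand, $J(t)$ is the limit of $J_{\lceil t\xi\rceil}/\mu$ along the subsequence. For fixed $l$, the full limit $j_l=\lim_{\mu\downarrow0}J_l/\mu$ exists. This follows from (9), (18) and dominated convergence, since each $\eta_j$ is a smooth function of $\mu$ vanishing at 0. By (19),

$$|\log(J(t)/j_l)|\le C(l^{-1}+t^\theta)\qquad(l\ge k_0).$$

Thus $J(0+)=\lim_lj_l$, and $\sigma$ is the same for every subsequence.

*Uniqueness.* Mark a second subsequential limit by a star, and let $\zeta=\eta-\eta^*$. We have just shown that $[\zeta]<\infty$. Put

$$d(t)=\int_0^t|\zeta|+\sup_{u\le t}\big(\|\Delta_u-\Delta_u^*\|+\|\Lambda_u-\Lambda_u^*\|\big),\qquad d_0=\sup_{t\le t_0}t^{-\theta}d(t).$$

By (23), $d_0<\infty$. By (24), on $(0,t_0)$,

$$\zeta-\mathcal T\zeta=\int\{\zeta(u)(K_u-\nu_u)+\eta^*(u)(K_u-K_u^*)\}\,du.$$

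The variation of the right side on $(0,t)$ is at most $Ct^\theta d(t)$. Hence $[\zeta]\le Cd_0$. Using (24) again,

$$d(t)\le C\int_0^t|\zeta|+Ct^\theta d(t)\le Cd_0t^{2\theta}.$$

So $d_0\le Cd_0t_0^\theta$, which forces $d_0=0$ if $t_0$ is small. By (6), $\Delta$ and $\Lambda$ determine $U,V,W$. The two limits therefore agree up to $t_0$.

For $t>t_0$, inversion of the first equation in (22) gives

$$U_t(x)+a(x)1_{[t_0,t)}(x)=U_{t_0}(x)-\int_{t_0}^t\{\eta(u)U_u(x)+2a(u)W_u(x-u)\}\,du,$$

where $U_t(x)$ now denotes the density. The two terms on the left have disjoint supports. The equations for $V$ and $W$ invert in the same way, and all functions are bounded for $t_0\le t\le T$. Apply Gronwall's inequality to the sum of the essential supremum norms of the differences of $U_t,V_t,W_t,a1_{[t_0,t)}$ and $b1_{[t_0,t)}$. It shows that the two limits agree for all $t$.

*Conclusion.* By (11), the rescaled measures $\Delta_k$ are tight, so $m_{\lceil t\xi\rceil}\to\|\Delta_t\|$. By (12), $0\le m_{k+1}-m_k\le C_T/k$. Hence the limit is continuous and nondecreasing in $t$, and the convergence is locally uniform. By (i) and (ii), the limit tends to 0 as $t\downarrow0$ and to 1 as $t\to\infty$. Define a symmetric $Z$ by $P\{|Z|\le t^\theta\}=\|\Delta_t\|$. The case $y=0$ follows from (i), and the tail bounds follow from (ii). ■

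We return to model (1). Extend the errors to a two-sided iid sequence. Let $\omega^y_i=1$ if $e_i>y$ and $\omega^y_i=-1$ otherwise. We threshold the data with the same convention. For $0<y\le\delta/2$, the positive sign is the minority in $\omega^y$. Theorem 2.1 then applies with signs reversed and

$$\mu=2F(y)-1\asymp y.$$

Negative levels are treated symmetrically. Write $\epsilon_i=(S_kY)_i-g(x_i)$. Replacing $x$ by $x_{\lceil nx\rceil}$ changes $g$ by at most $L/n$, so it suffices to consider design points.

**Proof of Theorem 2.2.** (i) Let $\ell\ge k$ and $[i-\ell,i+\ell]\subset[1,n]$. We first show that

$$P\{\epsilon_i>y+L\ell/n\}\le\pi_k+\pi_\ell/\rho_k^2.\tag{25}$$

Let $\bar\omega$ equal $\omega^y$ on $(i-\ell,i+\ell)$ and $+1$ elsewhere. On the event in (25), $(S_k\bar\omega)_i=1$ by monotonicity. If the run through $i$ lies in $(i-\ell,i+\ell)$, then $(S_k\omega^y)_i=1$ by Lemma 3.1(b). This has probability $\pi_k$.

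Otherwise $S_k\bar\omega$ is positive on $[i-\ell,i]$ or on $[i,i+\ell]$. Call this increasing event $\mathcal A$. The event that a given site is positive and $k$-stable for $\omega^y$ is also increasing, and it has probability at least $\rho_k$. If it occurs at both $i-\ell$ and $i+\ell$, and $\mathcal A$ occurs, then Lemma 3.1(a) shows that $S_k\omega^y$ is positive on $\ell+1$ consecutive sites including $i$. In that case $(S_\ell\omega^y)_i=1$. Harris' inequality gives $P(\mathcal A)\rho_k^2\le\pi_\ell$, which proves (25).

For $k\asymp nr_n$ we have $(k^\theta r_n)^{\kappa/\theta}\asymp\log n$. Take $y=C_1r_n$, with $C_1$ so large that Theorem 2.1(ii) gives $\pi_k\le n^{-3}$. The lower bound in that theorem and (21) give $\rho_k\ge n^{-C}$. Now take $\ell=C_2k$, with an integer $C_2$ so large that $\pi_\ell/\rho_k^2\le n^{-3}$. The lower tail is symmetric. A union bound over $i$ and the Borel–Cantelli lemma prove (i).

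(ii) Changing the sign of the data if necessary, assume that $g$ increases with slope at least $c_3$ on $[u,v]\subset\mathcal I$. Let $k_n=\lceil nr_n\rceil$. By the proof of (i), there is a constant $C_0$ such that, almost surely, the uniform error of $\hat g_{n,k_n}$ is eventually at most $C_0r_n$. Let $K$ be a fixed multiple of $k_n$ with $c_3(K-1)/n>(C_0+1)r_n$. Put $y=\varepsilon r_n$, where $\varepsilon\in(0,1)$ is so small that Theorem 2.1(ii) gives $\pi_K\ge2n^{-1/10}$ for large $n$.

For a finite interval $I$ of sites, let $\omega^{y,I}$ equal $\omega^y$ on $I$ and $-1$ elsewhere. Call $I$ *good* if it is a positive run of $S_K\omega^{y,I}$. This depends only on the errors in $I$. By Lemma 3.1(a), every positive run of $S_K\omega^y$ is good. By (20), a block of $2\lceil K\log^2n\rceil+1$ sites therefore contains a good interval with probability at least

$$\pi_K-Ce^{-c\log^2n}\ge n^{-1/10}.$$

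Since $\theta/(1+\theta)>1/4$, the left half of $[nu,nv]$ contains at least $n^{1/4}$ disjoint such blocks. By independence and the Borel–Cantelli lemma, it almost surely contains a good interval $I$ for all large $n$.

Let $i=\min I$ and $i'=\lfloor nv\rfloor$. Let $\omega'$ be the data thresholded at $g(x_i)+y$. Since $g$ increases, $\omega'\ge\omega^y$ on $I$. By Lemma 3.1(b), the error at $x_i$ exceeds $y$ for every $k\le K$, and $S_K\omega'$ is positive on $I\supset[i,i+K-1]$.

By the choice of $K$, $S_{k_n}\omega'$ is positive on $[i+K-1,i']$. This block is longer than $K$, so it is still positive at stage $K$. Thus $S_K\omega'$ has no wall in $[i,i']$, and neither has $S_k\omega'$ for any $k>K$. If its sign there is positive, the error at $x_i$ exceeds $y$. If it is negative, the absolute error at $x_{i'}$ is at least $g(x_{i'})-g(x_i)-y\ge c$. So the uniform error is at least $\varepsilon r_n$ for every $k$. ■

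**Proof of Theorem 2.3.** Put $p_k(y)=P\{(S_k\omega^y)_0=1\}$. We claim that, for $|y|\le\delta/2$ and $[i-\ell,i+\ell]\subset[1,n]$,

$$P\{\epsilon_i>y+L\ell/n\}-Ce^{-c\ell/k}\le p_k(y)\le P\{\epsilon_i>y-L\ell/n\}+Ce^{-c\ell/k}.\tag{26}$$

Split each half of the box $[i-\ell,i+\ell]$ into three nearly equal parts, and apply (20) with $\mu=0$. Except with probability $Ce^{-c\ell/k}$, each part contains a wall of $S_k\omega^0$. Then the box contains complete runs of both signs on each side of $i$. Assume that this is so.

Let $\omega'$ be the data thresholded at $g(x_i)+y+L\ell/n$, so that $\omega'\le\omega^y$ on the box. Suppose that $(S_k\omega')_i=1$ and $(S_k\omega^y)_i=-1$. By Lemma 3.1(b), neither of these two runs through $i$ can lie inside the box. If $y\ge0$, however, then $\omega'\le\omega^0$ on the box, and by Lemma 3.1(b) the negative runs of $S_k\omega^0$ confine the first run to the box. If $y<0$, the positive runs of $S_k\omega^0$ confine the second. This contradiction proves the first inequality in (26). The second follows by reversing signs.

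For $t$ below a small constant, take $y=\pm t$ and $\ell=\lfloor nt/L\rfloor$. By (26) and Theorem 2.1(ii),

$$P\{|\epsilon_i|>2t\}\le C\exp\{-c(k^\theta t)^{\kappa/\theta}\}+Ce^{-cnt/k}.$$

Integration gives the upper bound.

For the lower bound, first take $g=0$. Then (26) holds without the terms $L\ell/n$, and we may take $\ell\asymp n$. By Theorem 2.1(i), $p_k(ck^{-\theta})\ge1/4$ for small $c$. So the risk is at least $ck^{-2\theta}$ when $k/n$ is below a small constant.

Next let $k\ge2$, $i=\lceil n/2\rceil$ and $g(x)=-L|x-x_i|$. Choose an integer $j\asymp k$ with $1\le j\le k/2$ and $x_{i\pm j}\in\mathcal I$. At every level, the runs of the output have length at least $k$. Hence

$$(S_kY)_i\le\max\{(S_kY)_{i-j},(S_kY)_{i+j}\}.$$

One of the three absolute errors is therefore at least $Lj/(2n)$, and the risk is at least $c(k/n)^2$. The two lower bounds together cover all $1\le k\le n$. ■

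**Proof of Theorem 2.4.** Choose $\ell$ with $\ell/k\to\infty$ and $k^\theta\ell/n\to0$. For $y=tk^{-\theta}/(2f(0))$ we have $k^\theta(2F(y)-1)\to t$. Theorem 2.1(iii) gives $p_k(y)\to P\{Z>t\}$ for every real $t$. The result follows from (26) and the continuity of the law of $Z$. ■

**Proof of Theorem 2.5.** If $k$ consecutive terms of a sequence all lie above a level, or all lie below it, they still do after $M$ is applied. Hence, for every $r\ge1$,

$$\min_{i\le j<i+k}(MY)_j\le(M^rY)_i\le\max_{i\le j<i+k}(MY)_j.$$

Let $0<t\le\delta$. If the right side exceeds $g(x_i)+t+2Lk/n$, then one of these windows contains at least $k$ errors above $t$. The centered indicators of $\{e_l>t\}$ then sum to at least $c_1kt$ over that window. This sum is a difference of two partial sums of a fixed sequence of $3k-2$ independent bounded variables. The maximal form of Hoeffding's (1963) inequality, with the same argument for the minimum, gives

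$$P\Big\{\sup_{r\ge1}|(M^rY)_i-g(x_i)|>t+2Lk/n\Big\}\le4e^{-ckt^2}.$$

Integration proves the first assertion. For the second, take $t=C(\log n/k)^{1/2}$ and apply a union bound and the Borel–Cantelli lemma. ■
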